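# The Price of Truthfulness in Contextual Bandit Auctions That Are Easy to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sponsored search auction with linear contextual click-through rates, clicks from one kind of user can teach the platform, at no cost, which ad to show to another kind. We prove that ex-post truthfulness can destroy this advantage, even for randomized mechanisms with unrestricted payments. For every large horizon $T$, we give two instances with two advertisers, three features and a fixed order of contexts. *LinUCB* has regret $O(\log T)$ on both, while every ex-post truthful mechanism has regret $\Omega(\sqrt T/\log T)$ on one of them. In a variant, the minimax regret is $\Omega(\sqrt{T/\log T})$ under ex-post truthfulness and at most $1$ under truthfulness in expectation over clicks.

For i.i.d. contexts the loss is smaller. Fix the numbers of advertisers and features, and let click-through rates be bounded away from $0$ and $1$. If a known class of click models admits non-strategic regret at most $R$ at all bids, for a known $R\in[1,\sqrt T]$, we construct an ex-post truthful mechanism with regret $\tilde O((TR)^{1/3})$. Its allocation is monotone in every round. Among rules with that property, this bound is optimal up to logarithmic factors.

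## 1 Introduction

In a sponsored search auction, a platform (the *center*) repeatedly chooses one advertiser (*agent*) whose ad is displayed. The best choice depends on each agent's private value for a click and on its unknown click-through rate (CTR). When CTRs depend on the user's profile, the center faces a contextual multi-armed bandit (ConMAB) problem with strategic arms.

Abhishek, Jain and Gujar [2] study this problem with linear CTRs. They adapt *LinUCB* [16] and *SupLinUCB* [9], and they discard the clicks of exploitation rounds in order to keep the allocation monotone in the bids. They report regret $O(n^2\sqrt{dT\log T})$ for $n$ agents and $d$ features. This is $n$ times their non-strategic benchmark, and they call that factor the price of truthfulness.

This compares two worst-case bounds. Contextual learners often do far better than $\sqrt T$, because the clicks collected while exploiting also serve as exploration [7, 13]. We ask how far the $\sqrt T$ rate can be improved on such inputs without giving up truthfulness.

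The obstacle is that the clicks that come for free depend on the bids. Two runs with slightly different bids may read disjoint parts of the same table of clicks and reach opposite conclusions. Ex-post truthfulness ties those conclusions together on every table. One of the runs must therefore pay to check what the other would have seen.

### Contributions

- **Ordered arrivals.** With $n=2$, $d=3$ and a fixed context sequence, we give two instances, depending on $T$, on which *LinUCB* has regret $O(\log T)$. Every ex-post truthful mechanism has regret $\Omega(\sqrt T/\log T)$ on one of them (Theorem 1). So the exponent $1/2$ in [2] cannot be lowered even on inputs that are easy for *LinUCB*.

- **Two notions of truthfulness.** For a fixed context sequence and a known class of two click models, a mechanism that is truthful in expectation over clicks has regret at most $1$ at all bids. Ex-post truthfulness forces regret $\Omega(\sqrt{T/\log T})$ (Theorem 2).

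- **Random arrivals.** Take i.i.d. contexts, fixed $n$ and $d$, and CTRs bounded away from $0$ and $1$. For any known class with a known non-strategic regret bound $R\in[1,\sqrt T]$, our mechanism *M-GridLin* is ex-post truthful and has regret $O((TR)^{1/3}\log^5T)$ (Theorems 4–6). Among rules that are monotone in every round, this is tight up to logarithms. In particular, one fixed class has non-strategic regret $O(\log T)$ and forces $\Omega(T^{1/3})$ on such rules (Theorem 3).

## 2 Preliminaries

### 2.1 Model and Notation

There are $n\ge2$ agents with values in $[0,1]$, who submit bids $b\in[0,1]^n$ once. In round $t\le T$, the center sees a context $x_t\in[0,1]^d$, displays an agent $I_t$, and observes the entry $\rho_{I_t,t}$ of a *click table* $\rho\in\{0,1\}^{n\times T}$.

A *model* is $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in[0,1]^d$. Under $\theta$, given the contexts, the entries $\rho_{i,t}$ are independent Bernoulli variables with means $\mu_i(x_t)=\theta_i^\top x_t$. The gap of agent $i$ and the regret on the *instance* $(b,\theta)$ are

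$$\Delta_i(x)=\max_k b_k\mu_k(x)-b_i\mu_i(x),\qquad \mathbb R_T(b,\theta)=\mathbb E\sum_{t=1}^T\Delta_{I_t}(x_t).$$

An *environment* is a compact set $\Theta$ of models together with an arrival process, which is either a fixed context sequence or i.i.d. draws from a distribution $\mathcal D$. It is *$R$-learnable* if, for every $b\in[0,1]^n$, some allocation rule has $\mathbb R_T(b,\theta)\le R$ for all $\theta\in\Theta$. That rule may know the environment and need not be truthful.

We use Pinsker's inequality and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ for Bernoulli distributions.

### 2.2 Game Theoretic Properties

Fix the contexts and the click table. Let $\pi_{i,t}(b)$ be the probability, over the mechanism's coins, that $I_t=i$.

**Definition 1 (Monotonicity).** A rule is *ex-post monotone* if $\nu_i(b)=\sum_t\rho_{i,t}\pi_{i,t}(b)$ is nondecreasing in $b_i$, for every $i$, $b_{-i}$, context sequence and table. It is *round-wise monotone* if the same holds for every $\pi_{i,t}(b)$.

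**Definition 2 (EPIC, EPIR).** An agent's utility is its value times its number of clicks, minus its payment. A mechanism is *ex-post incentive compatible* (EPIC), or ex-post truthful, if truthful bidding maximizes expected utility for all contexts, tables and bids of the others. The expectation is over the mechanism's coins only. It is *ex-post individually rational* (EPIR) if a truthful agent never has negative utility.

Adding the incentive constraints for two values shows that EPIC implies ex-post monotonicity. Round-wise monotonicity is the randomized version of the pointwise monotonicity of [6]. It is necessary if truthful bidding must remain optimal for an agent who counts only an arbitrary window of rounds.

A weaker notion than EPIC is *truthfulness in expectation over clicks*. There the expectation is also over the contexts and the table, drawn from any model in $\Theta$.

**Theorem A** ([4], Theorem 4.5). *Let $\mathcal A$ be ex-post monotone and $q\in(0,1)$. Self-resampling gives an EPIC and EPIR mechanism that runs $\mathcal A$ once on modified bids. Each bid is left unchanged with probability $1-q$, independently of contexts and clicks.*

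The closest earlier lower bounds restrict the mechanism or enlarge the private information. The $\Omega(T^{2/3})$ bounds of [6, 10] concern deterministic mechanisms, those of [8] concern a class with frozen payment estimates, and those of [5] concern agents with several ads. Our lower bounds apply to randomized rules with one parameter per agent, and they do not involve payments.

For such rules, the earlier results we know are positive. Without contexts, the ex-post monotone rule *NewCB* [4] has regret $O(\sqrt{nT\log T})$ and the usual logarithmic gap-dependent bound. Hu and Simchi-Levi [14] obtain $O(\sqrt{nT\log 2n})$ against adversarial clicks, and they list linear models as open. With contexts, [11, 18] give regret of order $T^{2/3}$, and [2] gives the bound quoted above. None of our proofs relies on the results of [2].

### 2.3 *LinUCB*

A *learner* for agent $i$ stores $A=I+\sum x_sx_s^\top$ and $\hat\theta=A^{-1}\sum\rho_{i,s}x_s$, with sums over the rounds fed to it. Its *width* at $x$ is $w(x)=\alpha\|x\|_{A^{-1}}$. Its *ellipsoid* is $\{\vartheta:\|\vartheta-\hat\theta\|_A\le\alpha\}$. Here

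$$\alpha=\sqrt d+\tfrac12\sqrt{d\ln((1+dT)/\kappa)}$$

for a failure probability $\kappa$.

**Theorem B** ([1], Theorem 2 and Lemma 11). *Suppose the decision to feed a round is made before its click is drawn. With probability at least $1-\kappa$, the ellipsoid contains $\theta_i$ at all times. Moreover, the sum of $\min\{1,w(x_t)^2\}$ over the fed rounds, with widths taken before each update, is always at most $2d\alpha^2\ln(1+T)$.*

*LinUCB* keeps one learner per agent and feeds it every display of that agent. It displays an agent maximizing $b_i(\hat\theta_i^\top x_t+w_i(x_t))$. We run it with $\kappa=1/(nT)$. When all ellipsoids contain the true parameters, the displayed agent satisfies

$$\Delta_{I_t}(x_t)\le 2w_{I_t}(x_t).\tag{1}$$

## 3 Ordered Arrivals: Lower Bound 1

In Sections 3 and 4 we take $n=2$, $0<\delta\le1/32$ and $c_0=10^{-7}$. We compare two instances $(b^-,\theta^-)$ and $(b^+,\theta^+)$ with the same arrival process and with bids

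$$b^\pm=(\tfrac12\pm\delta,\ \tfrac12).$$

Superscripts $\pm$ also mark their CTRs and gaps.

### 3.1 Splicing Two Instances

Call the instances *opposed* if the following hold on the contexts that occur.

1. All CTRs lie in $[3/8,5/8]$.
2. Whenever $\mu_k^-(x)\ne\mu_k^+(x)$, the two differ by at most $8\delta$, and $\max\{\Delta_k^-(x),\Delta_k^+(x)\}\ge\delta/4$.

The next lemma is a change of measure in the tradition of [15]. It finds one distribution of tables that imitates a different model at each of the two bids.

**Lemma 1.** *For opposed instances, there are click probabilities $\tilde\mu_k(x)\in[3/8,5/8]$ with the following property. Suppose a rule has regret at most $c_0/\delta$ on both instances. Then, for each sign, the laws of its run at $b^\pm$ under $\theta^\pm$ and under $\tilde\mu$ are within total variation distance $0.01$.*

*Proof.* Set $\tilde\mu_k(x)=\mu_k^-(x)$ if $\Delta_k^-(x)\le\Delta_k^+(x)$, and $\tilde\mu_k(x)=\mu_k^+(x)$ otherwise.

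Fix a sign $\sigma$. If $\tilde\mu_k(x)\ne\mu_k^\sigma(x)$, then $\Delta_k^\sigma(x)$ is the larger of the two gaps, so it is at least $\delta/4$. Hence in all cases

$$(\tilde\mu_k(x)-\mu_k^\sigma(x))^2\le256\,\delta\,\Delta_k^\sigma(x).$$

A run consists of the coins, the contexts, the displayed agents and their clicks. By the chain rule, the KL divergence between its two laws is

$$\mathbb E_{b^\sigma,\theta^\sigma}\sum_t\mathrm{kl}\big(\mu^\sigma_{I_t}(x_t),\tilde\mu_{I_t}(x_t)\big)\le\tfrac{64}{15}\cdot256\,\delta\,\mathbb R_T(b^\sigma,\theta^\sigma)<2\cdot10^{-4}.$$

Pinsker's inequality finishes the proof. ∎

The function $\tilde\mu$ need not belong to the class of models. Monotonicity holds for every table, so it also holds on average under $\tilde\mu$.

**Lemma 2.** *Take opposed instances with a fixed context sequence and $\delta\ge T^{-1/2}$. Suppose that:*

- *in every round of each instance, one agent has gap at least $\delta/4$;*
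- *agent 1 is optimal in at least $0.9T$ rounds of $(b^-,\theta^-)$ and in at most $0.1T$ rounds of $(b^+,\theta^+)$.*

*Then every ex-post monotone rule has regret greater than $c_0/\delta$ on one of the instances.*

*Proof.* Suppose not. In each instance, the expected number of suboptimal displays is at most $4c_0/\delta^2\le0.01T$. By Lemma 1, under $\tilde\mu$ the expected number of displays of agent 1 is at least $0.88T$ at $b^-$ and at most $0.12T$ at $b^+$. Therefore

$$\mathbb E_{\tilde\mu}\big[\nu_1(b^-)-\nu_1(b^+)\big]\ge\tfrac38(0.88T)-\tfrac58(0.12T)>T/4 .$$

So on some table the lower bid earns more clicks, a contradiction. ∎

### 3.2 Regret Analysis of *LinUCB* on an Opposed Pair

Let $d=3$, and set

$$N=\lfloor T/50\rfloor,\qquad \delta=10^4\alpha^2/\sqrt N,\qquad a=\delta/(32\alpha).$$

Take $T$ large enough that $\delta\le1/32$ and $4096\alpha^2+1\le N/2$. Write $x(s,y)=(1-s,s,y)$. The contexts arrive in six blocks.

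| Block | Context | Length |
|---|---|---|
| 1, 2 | $x(0,0)$, $x(\frac14,0)$ | $N$ each |
| 3, 4 | $x(\frac34,0)$, $x(1,0)$ | $N$ each |
| 5 | $x(\frac12,a)$ | $N$ |
| 6 | $x(\frac12,4\delta)$ | $T-5N$ |

The models are $\theta_1=(\frac58,\frac38,z_1)$ and $\theta_2=(\frac38,\frac58,z_2)$. In each of the two instances, call the higher bidder *hi* and the lower bidder *lo*, and set $z_{\rm hi}=0$ and $z_{\rm lo}=1$.

**Claim 1.** *These two instances satisfy the hypotheses of Lemma 2.*

*Proof.* All CTRs lie in $[3/8,5/8]$, and $\delta\ge T^{-1/2}$. The models agree in blocks 1–4. Agent 1 is optimal in blocks 1 and 2, and agent 2 in blocks 3 and 4, by a margin of at least $1/16-\delta\ge1/32$.

At $x(\frac12,y)$, the expected value of *hi* minus that of *lo* is $\delta/2-b_{\rm lo}y$, where $b_{\rm lo}\in[\frac14,\frac12]$. So *hi* is optimal in block 5 and *lo* in block 6, each by at least $\delta/4$.

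In these two blocks the models differ by at most $4\delta$. The agents swap roles between the instances, so each is suboptimal in one of them. Finally, agent 1 is optimal in at least $T-5N$ rounds at $b^-$ and in $3N$ rounds at $b^+$. ∎

**Claim 2.** *LinUCB has regret $O(\log T)$ on both instances.*

*Proof.* Failure of an ellipsoid contributes at most $1$ to the regret, so assume (1). We use the triangle inequality for $\|\cdot\|_{A^{-1}}$ and the fact that this norm only decreases over time. Also, $\|x\|_{A^{-1}}\le m^{-1/2}$ after $m$ displays at context $x$.

*Blocks 1–4.* By (1), the suboptimal agent is displayed at most $4096\alpha^2+1\le N/2$ times in each block. This costs $O(\log T)$, and the optimal agent gets at least $N/2$ displays in each block. Now

$$x(\tfrac12,0)=2x(\tfrac14,0)-x(0,0)=2x(\tfrac34,0)-x(1,0).$$

So from block 5 onward, $\|x(\frac12,0)\|_{A_i^{-1}}\le3\sqrt{2/N}\le5/\sqrt N$ for both agents.

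*Block 5.* Since $A_{\rm lo}\succeq I$, the width of *lo* is at most $\alpha(5/\sqrt N+a)\le\delta/16$. Its gap is at least $\delta/4$. By (1), *hi* gets all $N$ rounds.

*Block 6.* We have

$$x(\tfrac12,4\delta)=x(\tfrac12,0)+128\alpha\big(x(\tfrac12,a)-x(\tfrac12,0)\big).$$

So the width of *hi* is at most $\alpha(5+768\alpha)/\sqrt N<\delta/8$. By (1), *lo* gets every round. Blocks 5 and 6 thus contribute no regret. ∎

**Theorem 1.** *For every sufficiently large $T$, there are two instances with $n=2$, $d=3$ and a common fixed context sequence such that LinUCB has regret $O(\log T)$ on both, and every ex-post monotone rule has regret $\Omega(\sqrt T/\log T)$ on one of them. In particular, this lower bound holds for every randomized EPIC mechanism.*

*Proof.* Combine Claims 1 and 2 with Lemma 2, using $\delta=\Theta(\log T/\sqrt T)$. ∎

### 3.3 Ex-Post Truthfulness versus Truthfulness in Expectation

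Theorem 1 uses two particular bid vectors. The next environment is easy at all bids, and it stays easy under the weaker notion of truthfulness.

**Theorem 2.** *For every sufficiently large $T$, there is an environment with $n=d=2$, two models and a fixed context sequence such that:*

1. *some deterministic EPIR mechanism is truthful in expectation over clicks and has regret at most $1$ for all bids and both models;*
2. *every EPIC mechanism has regret $\Omega(\sqrt{T/\log T})$ for some bids and model.*

*Proof.* Let $\delta=\sqrt{\ln T/T}$ and $N=\lfloor T/10\rfloor$. The first $N$ contexts are $(1,0)$ and the rest are $(0,1)$. The models are

$$\theta_1=(\tfrac12+z,\tfrac12+z),\qquad\theta_2=(\tfrac12+z,\tfrac12),\qquad z=\pm4\delta .$$

For part 1, run a second-price auction per click in the first $N$ rounds, which incurs no regret. Whoever wins, the clicks are Bernoulli with mean $\frac12+z$. Guess the sign of $z$ by majority. By Hoeffding's inequality, the guess is wrong with probability at most $e^{-32N\delta^2}\le1/T$.

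In the remaining rounds, rank the agents by bid times guessed CTR, and charge the winner its critical bid per click. The law of the guess does not depend on the bids, and for each fixed guess every round is a truthful auction. This proves part 1.

For part 2, pair $b^-$ with $z=4\delta$ and $b^+$ with $z=-4\delta$. At $(1,0)$ the higher bidder is optimal by at least $3\delta/8$. At $(0,1)$, the expected value of agent 1 minus that of agent 2 is $\frac32\delta-4\delta^2$ in the first instance and $-\frac32\delta-4\delta^2$ in the second. So there the lower bidder is optimal by at least $\delta$. The models differ by at most $8\delta$, and Lemma 2 applies. ∎

Both theorems are tight up to logarithmic factors. Running a separate copy of *NewCB* on each block is ex-post monotone and has regret $O(\sqrt{T\log T})$.

Both also hold if misreporting is allowed to gain up to $\sqrt T$. Indeed, the proof of Lemma 2 gives a table with $\nu_1(b^-)-\nu_1(b^+)>T/4$. On that table, one of the two values of agent 1 gains more than $\delta T/4$ by misreporting, and this exceeds $\sqrt T$ for large $T$.

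## 4 Random Arrivals: Lower Bound 2

For $\omega\in(0,\frac18]$, define an i.i.d. environment $\mathcal E_\omega$ with $n=2$ and $d=3$. With probability $\frac12$ the context is *neutral*, $x=(1,0,0)$. Otherwise it is *contested*, $x=(0,1,u)$, with $u$ uniform on $[0,\omega]$. The models are

$$\theta_1=(\tfrac12+z,\tfrac12+z,0),\qquad\theta_2=(\tfrac12+z,\tfrac12,1),\qquad |z|\le\tfrac18 .$$

The following is a margin argument of the kind used in [12].

**Claim 3.** *$\mathcal E_\omega$ is $R$-learnable for $R=2(1+\ln T)/\omega$, by a mechanism that is truthful in expectation over clicks.*

*Proof.* Let $\hat z_t$ be the mean click of the earlier neutral rounds minus $\frac12$, clipped to $[-\frac18,\frac18]$. Use $0$ if there are no such rounds. Rank the agents by bid times estimated CTR, and charge critical bids. The joint law of contexts and estimates does not depend on the bids, which gives truthfulness.

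The number $m$ of earlier neutral rounds is binomial with parameters $t-1$ and $\frac12$. So $\mathbb E(\hat z_t-z)^2\le\mathbb E\frac1{m+1}\le\frac2t$.

Regret arises only in contested rounds, and only if $0<b_1\le\frac53b_2$. In such a round, the difference of the agents' expected values is uniform on an interval of length $b_2\omega$. A mistake requires its absolute value to be at most $b_1|\hat z_t-z|$. So round $t$ has expected regret at most

$$\frac12\cdot\frac{b_1^2\,\mathbb E(\hat z_t-z)^2}{b_2\omega}\le\frac{2}{t\omega}.$$

Summing over $t$ proves the claim. ∎

**Theorem 3.** *Let $T$ be sufficiently large and $T^{-1/2}\le\omega\le\frac18$. In $\mathcal E_\omega$, every round-wise monotone rule has regret at least*

$$c_0(T/\omega)^{1/3}=\Omega\big((TR/\log T)^{1/3}\big)$$

*for some bids and model, with $R$ as in Claim 3. In particular, the fixed environment $\mathcal E_{1/8}$ is $O(\log T)$-learnable and forces regret $\Omega(T^{1/3})$ on such rules.*

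*Proof.* Let $\delta=(\omega/T)^{1/3}$, so $\delta\le\omega$. Pair $b^-$ with $z=4\delta$ and $b^+$ with $z=-4\delta$.

These instances are opposed. Neutral contexts behave as in Theorem 2. At contested contexts only agent 1's CTR differs, and its gap in the second instance is at least $\frac32\delta$.

Let $S$ be the set of contested contexts with $u\le\delta$. It has probability $\delta/(2\omega)$. On $S$, agent 1 is optimal in the first instance and agent 2 in the second, each by at least $\delta/2$.

Suppose both regrets are at most $c_0/\delta$. Let $p_t^\pm=\Pr(I_t=1\mid x_t\in S)$ in the two instances, and let $\tilde p_t^\pm$ be the same probabilities at bids $b^\pm$ under $\tilde\mu$. As $x_t$ is independent of the past, $p_t^\pm$ and $\tilde p_t^\pm$ are expectations of the same $[0,1]$-valued function of the run before round $t$. So Lemma 1 gives $|p_t^\pm-\tilde p_t^\pm|\le0.01$.

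Round-wise monotonicity gives $\tilde p_t^-\le\tilde p_t^+$, and hence $(1-p_t^-)+p_t^+\ge0.98$. The two regrets therefore sum to at least

$$0.98\,T\cdot\frac{\delta}{2\omega}\cdot\frac\delta2=\frac{0.245}{\delta},$$

a contradiction. ∎

## 5 *M-GridLin*: A Truthful ConMAB Mechanism for Random Arrivals

We now show that Theorem 3 is the worst case. Fix $n$, $d$ and $\gamma\in(0,\frac12]$. Constants in this section may depend on these three.

Consider an $R$-learnable i.i.d. environment $(\mathcal D,\Theta)$ with $1\le R\le\sqrt T$ and $T\ge2$. Assume that every model in $\Theta$ has CTRs in $[\gamma,1-\gamma]$ on the support of $\mathcal D$. The center knows $\Theta$, $\gamma$, $R$ and $T$. It need not know $\mathcal D$.

### 5.1 *GridLin*

We attach learners to grid points in the space of bids, at several scales, so that nearby bids share data. We then blend their estimates so that CTR estimates vary slowly with the bids. Accuracy levels come from [3, 9], and designated rounds from [4, 2]. The blending uses partitions of unity, in the spirit of Whitney's extension theorem [17].

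**Parameters.** Let $K=\lceil52/\gamma\rceil$ and $h_\ell=K^{-\ell}$. Let $L$ be the least positive integer with $h_L\le(TR)^{-1/3}$. Set

$$D=h_L,\qquad\eta=\frac{\gamma}{8nL},\qquad\zeta=\frac{\eta}{4K},\qquad\epsilon_\ell=\zeta\sqrt{Dh_\ell},\qquad\kappa=\frac1{5^n(L+1)nT}.$$

Then $L=O(\log T)$, $R\le1/D\le K(TR)^{1/3}$ and $\eta\le1/32$. Also $\epsilon_\ell\le\eta h_{\ell+1}/4$ for $\ell\le L$. On bids, $\|\cdot\|$ denotes the maximum norm.

**Nodes.** Level $0$ has one node, the *root*, at the origin, with weight $\phi\equiv1$. For $1\le\ell\le L$, the level-$\ell$ nodes are the points $c\in h_\ell\mathbb Z^n\cap[0,1]^n$, with weights

$$\phi_c(b)=\prod_k\big(1-|b_k-c_k|/h_\ell\big)_+ .$$

The weights at each level sum to $1$. Nodes at different levels are distinct even if they are at the same point. A node $c'$ of level $\ell'<\ell$ is an *ancestor* of $c$ if $\|c-c'\|\le h_{\ell'}$.

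Each node $c$ has a learner for each agent $i$, with width $w_{c,i}$. Its model $\theta^c$ is the lexicographically first point of $\Theta$ consistent with all ellipsoids of $c$ and its ancestors. If there is none, $\theta^c$ is a fixed point of $\Theta$. Let $\mu_i^c(x)$ be $(\theta_i^c)^\top x$ clipped to $[\gamma,1]$. The clipping has no effect on the support of $\mathcal D$.

**Scores.** We suppress the round and the context. Put $m_i^0(b)=\mu_i^{\rm root}$, and for $1\le\ell\le L$ put

$$m_i^\ell(b)=\sum_{c\text{ of level }\ell}\phi_c(b)\ \mathrm{median}\big\{m_i^{\ell-1}(b)-\eta h_\ell,\ \mu_i^c,\ m_i^{\ell-1}(b)+\eta h_\ell\big\}.\tag{2}$$

The score of agent $i$ is $s_i(b)=b_im_i^L(b)$, and its estimated gap is $G_i(b)=\max_ks_k(b)-s_i(b)$. A node $c$ of level $\ell\ge1$ uses the coarser estimate

$$G_{c,i}=\max_kc_km_k^{\ell-1}(c)-c_im_i^{\ell-1}(c).$$

The root uses $G_{c,i}=0$. A level-$\ell$ node $c$ *wants* agent $i$ at the context if $G_{c,i}\le5h_\ell$ and $w_{c,i}>\epsilon_\ell$.

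> **Algorithm 1: *GridLin*.** In each round $t$:
>
> 1. Observe $x_t$, and draw a designated agent $j_t$ uniformly at random.
> 2. Let the bonus $B(b)$ be the maximum of $\big(13h_\ell-\frac\gamma4\|b-c\|\big)_+$ over all levels $\ell$ and all level-$\ell$ nodes $c$ that want $j_t$. If there is no such node, $B(b)=0$.
> 3. Display the agent maximizing $s_i(b)+B(b)\mathbb 1\{i=j_t\}$, breaking ties by index.
> 4. Every node that wants $j_t$ feeds $(x_t,\rho_{j_t,t})$ to its learner for $j_t$.

Step 4 defines the state of every node from the contexts, the designations and the whole table, without reference to the bids. We must show that Step 3 can be carried out using only observed clicks.

**Lemma 3.** *For every state and context:*

1. *$m_i^\ell(b)\in[\gamma,1]$ and $|m_i^L(b)-m_i^\ell(b)|\le2\eta h_{\ell+1}$;*
2. *$m_i^\ell$ and $B$ are $\gamma/4$-Lipschitz in $b$;*
3. *$|G_i(b)-G_{c,i}|\le3\|b-c\|+h_\ell$ for every level-$\ell$ node $c$.*

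*Proof.* Let $M_c(b)$ be the median in (2). It lies between $m_i^{\ell-1}(b)$ and $\mu_i^c$, and within $\eta h_\ell$ of the former. This gives part 1.

For part 2, write

$$m_i^\ell(b)-m_i^\ell(b')=\sum_c\phi_c(b)\big(M_c(b)-M_c(b')\big)+\sum_c\big(\phi_c(b)-\phi_c(b')\big)\big(M_c(b')-m_i^{\ell-1}(b')\big).$$

The Lipschitz constant of $M_c$ is at most that of $m_i^{\ell-1}$. Changing one coordinate at a time shows that $\sum_c|\phi_c(b)-\phi_c(b')|\le2n\|b-b'\|/h_\ell$. So each level adds at most $2n\eta$ to the Lipschitz constant, and $2n\eta L=\gamma/4$. The bonus is a maximum of $\gamma/4$-Lipschitz functions.

Part 3 holds at the root because $G_i\le1$. At other nodes, parts 1 and 2 give $|s_k(b)-c_km_k^{\ell-1}(c)|\le\frac98\|b-c\|+2\eta h_\ell$ for all $k$. The gaps differ by at most twice this. ∎

Fix the bids $b$. Call a level-$\ell$ node *near* if $\|b-c\|\le Kh_\ell$, *visible* if $\|b-c\|\le2h_\ell$, and a *corner* if $\phi_c(b)>0$. Corners are visible, and visible nodes are near. Each level has at most $(2K+1)^n$ near nodes, $5^n$ visible nodes and $2^n$ corners.

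**Lemma 4.** *On every context sequence and table, the center can compute the allocation of Algorithm 1 from observed clicks.*

*Proof.* We show by induction on $t$ that the center knows the matrices $A$ of all near nodes and the full learners of all visible nodes.

A level-$\ell'$ ancestor of a near level-$\ell$ node is within $h_{\ell-1}+h_{\ell'}\le2h_{\ell'}$ of $b$, so it is visible. The center can therefore compute the models of all visible nodes, and hence the scores.

The quantity $G_{c,i}$ uses only models of ancestors of $c$. So the center knows which near nodes want $j_t$, and it can update their matrices. Nodes that are not near contribute nothing to $B(b)$, by the choice of $K$.

Finally, suppose a visible level-$\ell$ node wants $j_t$. By Lemma 3, $G_{j_t}(b)\le12h_\ell$, whereas $B(b)\ge(13-\gamma/2)h_\ell$. So $j_t$ is displayed, and the click that this node needs is observed. ∎

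### 5.2 Regret Analysis of *GridLin*

Fix an instance $(b,\theta)$ with $\theta\in\Theta$. Call round $t$ *good* if, at its start, the ellipsoids of all visible nodes contain the true parameters. By Theorem B and the choice of $\kappa$, all rounds are good with probability at least $1-1/T$.

Using the state at the start of round $t$, define

$$W_t(x)=\sum_{c\text{ near}}\ \sum_i\min\{1,w_{c,i}(x)^2\}\,\mathbb 1\{c\text{ wants }i\text{ at }x\}.$$

A wanted agent is designated with probability $1/n$, and the node's learner for that agent is then fed. Theorem B therefore gives

$$\mathbb E\sum_tW_t(x_t)\le n^2(L+1)(2K+1)^n\cdot2d\alpha^2\ln(1+T)=O(\log^3T).\tag{3}$$

Let $i^*(x)$ be the optimal agent of least index.

**Lemma 5.** *In a good round, the following hold for every $x$ in the support of $\mathcal D$.*

1. *If $W_t(x)>0$, the agent displayed at $x$ has gap at most $17W_t(x)/(\zeta^2D)$.*
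2. *If $W_t(x)=0$, the displayed agent $j$ has $\Delta_j\le D$, and $b_j\mu_j^c\ge b_{i^*}\mu_{i^*}^c$ for some level-$L$ corner $c$.*
3. *For every level-$L$ corner $c$ and every agent $i$,*
$$(\mu_i^c-\mu_i)^2\le\frac{\gamma D}{100}(\Delta_i+D)+4KW_t(x).$$

*Proof.* Let $c$ be a corner, and let $c'$ be $c$ or one of its ancestors. Both $\theta$ and $\theta^c$ are consistent with the ellipsoids of $c'$, so

$$|\mu_i^c-\mu_i|\le2\min\{1,w_{c',i}\}.\tag{4}$$

Because the grids are nested, every corner of a lower level is an ancestor of $c$.

Let $r$ be the least level at which some near node wants some agent at $x$. If there is none, that is, if $W_t(x)=0$, set $r=L+1$. When $r\le L$,

$$W_t(x)\ge\epsilon_r^2=\zeta^2Dh_r.\tag{5}$$

Suppose first that $r=0$. Part 1 follows from (5), since gaps are at most $1$. For each $i$, either the root wants $i$ or its width for $i$ is at most $\epsilon_0$. In both cases $\min\{1,w_{{\rm root},i}^2\}\le W_t(x)$, so (4) gives part 3. From now on, assume $r\ge1$.

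*Accuracy of the scores.* Write $G_i=G_i(b)$. Let $\ell_i$ be the largest $\ell<r$ with $G_i\le h_\ell$. It exists because $G_i\le1$. By maximality,

$$h_{\ell_i+1}\le\max\{G_i,h_r\}.\tag{6}$$

Let $\ell\le\ell_i$. By Lemma 3, every level-$\ell$ corner $c$ has $G_{c,i}\le5h_\ell$. It does not want $i$, so $w_{c,i}\le\epsilon_\ell$. We claim that

$$m_i^\ell(b)=\sum_{c\text{ of level }\ell}\phi_c(b)\mu_i^c\qquad\text{and}\qquad|m_i^\ell(b)-\mu_i|\le2\epsilon_\ell.\tag{7}$$

For $\ell=0$, this follows from (4). For $\ell\ge1$, induction and (4) give $|\mu_i^c-m_i^{\ell-1}(b)|\le4\epsilon_{\ell-1}\le\eta h_\ell$ at each level-$\ell$ corner. So each median in (2) with positive weight equals $\mu_i^c$, and (7) follows.

By (6), (7) and Lemma 3,

$$|s_i(b)-b_i\mu_i|\le2\epsilon_{\ell_i}+2\eta h_{\ell_i+1}\le(G_i+h_r)/4 .$$

Hence $\max_ib_i\mu_i$ is within $h_r/4$ of $\max_is_i(b)$, and so $|\Delta_i-G_i|\le G_i/4+h_r/2$. In particular,

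$$\Delta_i\le\tfrac54G_i+\tfrac12h_r,\qquad G_i\le2\Delta_i+h_r.\tag{8}$$

*Part 1.* The bonus is at most $13h_r$, so the displayed agent has estimated gap at most $13h_r$. By (8), its true gap is at most $17h_r$. Now apply (5).

*Part 2.* There is no bonus, so $G_j=0$. By (8), $\Delta_j\le D$ and $G_{i^*}\le h_{L+1}$. Thus $\ell_j=\ell_{i^*}=L$. By (7), the inequality $s_j(b)\ge s_{i^*}(b)$ says that a weighted average of $b_j\mu_j^c-b_{i^*}\mu_{i^*}^c$ over the level-$L$ corners is nonnegative. So one of its terms is nonnegative.

*Part 3.* Apply (4) with a corner $c'$ of level $\ell_i$, taking $c'=c$ if $\ell_i=L$. With (6) and (8), this gives

$$(\mu_i^c-\mu_i)^2\le4\epsilon_{\ell_i}^2=4K\zeta^2Dh_{\ell_i+1}\le4K\zeta^2D(2\Delta_i+h_r).$$

If $r\le L$, bound the last term using (5). Otherwise use $h_r\le D$. The claim follows because $8K\zeta^2\le\gamma/100$. ∎

Part 2 alone bounds the regret of rounds with $W_t=0$ by $TD$, which would lead only to $\sqrt T$. The next lemma uses learnability to replace $D$ by roughly $RD^2$. The idea is that if two statistically close models often ranked agents differently, no learner could do well at all nearby bids.

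**Lemma 6.** *Let $\theta'\in\Theta$ have CTRs $\mu'$. Suppose that, for some function $f\ge0$, all agents $i$ and all $x$ in the support of $\mathcal D$,*

$$(\mu_i'(x)-\mu_i(x))^2\le\frac{\gamma D}{100}(\Delta_i(x)+D)+f(x).$$

*Let $g(x)$ be the largest $\Delta_j(x)$ among agents $j$ with $\Delta_j(x)\le D$ and $b_j\mu'_j(x)\ge b_{i^*}\mu'_{i^*}(x)$. Then*

$$\mathbb E_{\mathcal D}\,g=O\big(R\log T\,(D^2+\mathbb E_{\mathcal D}f+1/T)\big).$$

*Proof.* Put $\tau=D^2+\frac2\gamma\mathbb Ef+\frac1T$. Let $b'$ be obtained from $b$ by raising one bid by at most $D$. Define the *conflict* between the two models at $b'$ as

$$\chi_{b'}(x)=\min_i\big(\Delta_i(x;b',\theta)+\Delta_i(x;b',\theta')\big),$$

where the extra arguments name the instance in which the gap is taken.

*Step 1: $\mathbb E\chi_{b'}\le32R\tau$.* We have $b'/2\in[0,1]^n$, and gaps scale linearly with the bids. So some rule has regret at most $2R$ at $b'$ under both models.

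Let $N=\lceil1/(4\tau)\rceil\le T$. Note that $\Delta_i(x)\le\Delta_i(x;b',\theta)+D$ and $DR\le1$. By the chain rule, the KL divergence between the laws of this rule's first $N-1$ rounds under $\theta$ and under $\theta'$ is at most

$$\frac D{50}\big(2R+2(N-1)D\big)+\frac2\gamma(N-1)\mathbb Ef\le\frac1{25}+(N-1)\tau<\frac12 .$$

So before any round $t\le N$, the two runs can be coupled to agree with probability at least $\frac12$. The context $x_t$ is independent of that event. Hence the two expected regrets of round $t$ sum to at least $\frac12\mathbb E\chi_{b'}$. Summing over $t\le N$ gives $\frac N2\mathbb E\chi_{b'}\le4R$, which proves Step 1.

*Step 2: a ranking error creates a conflict.* Let $U$ be the set of numbers $D2^{-k}$, $k=0,1,\dots$, that are at least $\gamma/(32T)$. Then $|U|=O(\log T)$. Fix $x$ with $g=g(x)\ge1/T$, attained by agent $j$. There are two cases.

- Suppose $\Delta_j(x;b,\theta')\le\gamma g/8$. Raise $b_j$ by some $u\in U\cap[g/4,g/2]$. Under $\theta'$, agent $j$ now leads all others by at least $\gamma g/8$. Under $\theta$, it still trails $i^*$ by at least $g/2$.

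- Otherwise, $\Delta_{i^*}(x;b,\theta')\ge\Delta_j(x;b,\theta')>\gamma g/8$. Raise $b_{i^*}$ by some $u\in U\cap[\gamma g/32,\gamma g/16]$. Under $\theta$, agent $i^*$ now leads all others by at least $\gamma^2g/32$. Under $\theta'$, its gap is still at least $\gamma g/16$.

In both cases $\chi_{b'}(x)\ge\gamma^2g/32$. Therefore, for all $x$ in the support,

$$g(x)\le\frac1T+\frac{32}{\gamma^2}\sum_{b'}\chi_{b'}(x),$$

where the sum is over the $n|U|$ vectors obtained by raising one bid by an element of $U$. Take expectations and apply Step 1. ∎

**Theorem 4.** *Under the assumptions of this section, GridLin has regret $O((TR)^{1/3}\log^5T)$ for all $b\in[0,1]^n$ and $\theta\in\Theta$.*

*Proof.* Rounds that are not good contribute at most $1$.

By Lemma 5(1), equation (3) and $\zeta^{-2}=O(\log^2T)$, good rounds with $W_t(x_t)>0$ contribute $O(D^{-1}\log^5T)$.

For the remaining rounds, condition on the state at the start of a good round $t$. This fixes $W_t$ and the models $\theta^c$, while $x_t$ still has law $\mathcal D$. By Lemma 5(3), Lemma 6 applies to each level-$L$ corner, with $\theta'=\theta^c$ and $f=4KW_t$. By Lemma 5(2), when $W_t(x_t)=0$ the gap of the displayed agent is at most the sum of the corresponding functions $g$, of which there are at most $2^n$. Summing over $t$ and using (3), these rounds contribute

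$$O\big(R\log T\,(TD^2+\log^3T)\big).$$

Each of $1/D$, $RTD^2$ and $R$ is $O((TR)^{1/3})$. ∎

### 5.3 Monotonicity of *GridLin*

**Theorem 5.** *GridLin is round-wise monotone, even for each fixed sequence of designations.*

*Proof.* Fix the contexts, the table and the designations. In each round, the functions $m_k^L(\cdot)$ and $B(\cdot)$ are then the same whatever bids are submitted.

Raise $b_i$ by $u>0$. By Lemma 3, $s_i$ increases by at least $\gamma u-\gamma u/4$. Every other score increases by at most $\gamma u/4$. The bonus, which goes to one fixed agent, changes by at most $\gamma u/4$.

So agent $i$ gains at least $\gamma u/4$ against every rival. If it was displayed before the raise, it is displayed after it. ∎

### 5.4 *M-GridLin*: Game-Theoretic Analysis

Let *M-GridLin* be the mechanism obtained by applying Theorem A to *GridLin* with $q=1/(nT)$. Like the mechanisms of [2, 4], it pays large rebates with small probability.

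**Theorem 6.** *M-GridLin is EPIC and EPIR, and its allocation is round-wise monotone. Under the assumptions of this section, its regret is $O((TR)^{1/3}\log^5T)$.*

*Proof.* Theorems 5 and A give EPIC and EPIR. Self-resampling multiplies each bid by a random factor whose law does not depend on the bids, so it preserves round-wise monotonicity. It changes some bid with probability at most $1/T$, which adds at most $1$ to the bound of Theorem 4. ∎

## 6 Conclusion

With ordered contexts, ex-post truthfulness can raise the regret from logarithmic to $\tilde\Theta(\sqrt T)$, already with two agents. With i.i.d. contexts, under the assumptions of Section 5, it raises a non-strategic bound $R$ to at most $\tilde O((TR)^{1/3})$. For round-wise monotone rules, this is the right order up to logarithms.

Theorem 3 does not cover rules that are monotone only in total clicks. In $\mathcal E_\omega$, a higher bid gains neutral rounds that can offset the contested rounds it loses. Whether such rules can beat the cube-root bound in every i.i.d. environment remains open. Also, the constants of *GridLin* are exponential in $n$, and we make no claim about its running time.
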